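\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\deltaopt}{\Delta_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Proof of the $O(1/n)$ Excess Risk Bound\\ for Uniformly Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Klochkov and Zhivotovskiy (NeurIPS 2021) proved that uniform stability and the Bernstein condition give high probability excess risk bounds with no term of order $1/\sqrt{n}$. Their proof, like the later sharpening by Nguyen-Cung and Nguyen (2026), rests on a moment inequality for sums of weakly interacting functions. We give a short, self-contained proof that needs no such inequality. Its core is an elementary induction showing that a product of nonnegative, weakly interacting factors with conditional means at most one has bounded expectation. Markov's inequality then gives a Bernstein inequality for stable functions, and the excess risk bound follows. We recover the full theorem, including multiple risk minimizers and the coefficient one on the optimization error, with explicit constants and without its factor $\log n$.
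\end{abstract}

\section{Introduction}

An algorithm that depends only weakly on each training example cannot overfit by much. This principle was used by Rogers and Wagner \cite{rw} and Devroye and Wagner \cite{dw} to study local rules, and Bousquet and Elisseeff \cite{be} gave it the form considered here. In expectation, it takes one line to prove. Sharp versions with high probability have needed much longer arguments.

Let $S=(X_1,\dots,X_n)$ be a sample of independent points with common law $P$ on a measurable space $\mathcal X$. Let $\mathcal W$ be a set of decision rules and $\ell:\mathcal X\times\mathcal W\to[0,\infty)$ a loss. The risk, the empirical risk and the optimal risk are
\[
R(w)=\E\,\ell(X,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w),\qquad R^*=\inf_{w\in\mathcal W}R(w),
\]
where $X\sim P$. An algorithm is a map $w_n:\mathcal X^n\to\mathcal W$, and we abbreviate $w_n(S)$ to $w_n$. Call $s,s'\in\mathcal X^n$ \emph{neighbors} if they differ in at most one coordinate. The algorithm is \emph{uniformly $\gamma$-stable} if
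\[
|\ell(x,w_n(s))-\ell(x,w_n(s'))|\le\gamma\qquad\text{for all $x\in\mathcal X$ and all neighbors $s,s'$.}
\]

For losses bounded by $M$, the work of Feldman and Vondr\'ak \cite{fv18,fv19} and of Bousquet, Klochkov and Zhivotovskiy \cite{bkz} led to the bound
\[
R(w_n)-R_n(w_n)\lesssim\gamma\log n\log(1/\delta)+M\sqrt{\log(1/\delta)/n},
\]
valid with probability at least $1-\delta$. Klochkov and Zhivotovskiy \cite{kz} showed that, under a Bernstein condition, the excess risk $R(w_n)-R^*$ obeys a similar bound with a term of order $1/n$ in place of the square root. Their proof passes to leave-one-out functions and centers them twice. It applies the moment inequality of \cite{bkz} to the dependent part and Bernstein's moment inequality to the independent part. It then solves an inequality for the expected excess risk and converts moments to tails. The main difficulty lies in the imported result of \cite{bkz}, which is proved by telescoping over a dyadic hierarchy of partitions of the sample, with the Marcinkiewicz--Zygmund and bounded differences inequalities applied at each level.

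Nguyen-Cung and Nguyen recently removed $\log n$ from that moment inequality in two ways. In \cite{nn1} they first treat the Rademacher cube, by counting the fixed points of a random map. They then reach general product spaces by a randomization with two copies of the sample, which creates a further centering term to control. In \cite{nn2} they treat Hilbert-valued sums using the Hoeffding decomposition, a weak type $(1,1)$ estimate and interpolation. Among the consequences in \cite{nn2} is an excess risk bound without $\log n$ under the Bernstein condition. Each of these approaches first establishes a moment inequality for doubly centered sums, which suggests the following question:

\emph{Can the excess risk bound be proved directly, as one proves Bernstein's inequality?}

We show that it can. The classical proof of Bernstein's inequality uses independence only to bound the expectation of a product. We replace that step by a short induction (Lemma~\ref{lem:product}) that works on any product space. No moment inequality, hierarchy of partitions, symmetrization or double centering is needed.

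\subsection{Main results}

We work under the assumption of \cite{kz}, which goes back to Koltchinskii \cite{kol}. The minimizer in it may depend on $w$.

\begin{assumption}[Generalized Bernstein condition]\label{ass:bern}
There is $B>0$ such that every $w\in\mathcal W$ admits a $w^*\in\mathcal W$ with $R(w^*)=R^*$ and
\[
\E\bigl(\ell(X,w)-\ell(X,w^*)\bigr)^2\le B\,(R(w)-R^*).
\]
\end{assumption}

Write $\deltaopt=R_n(w_n)-\inf_{w\in\mathcal W}R_n(w)$ for the optimization error.

\begin{theorem}\label{thm:main}
Suppose that $0\le\ell\le M$, that Assumption~\ref{ass:bern} holds, and that $w_n$ is uniformly $\gamma$-stable. For every $\eta>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(w_n)-R^*\le\deltaopt+\eta\,\E\deltaopt+\left(52\gamma+\frac{4M+4(1+1/\eta)B}{n}\right)\ln\frac3\delta .
\]
\end{theorem}

Theorem~1.1 of \cite{kz} has the same hypotheses and the same first two terms. Its last term is
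\[
c\,(1+1/\eta)\left(\gamma\log n+\frac{M+B}{n}\right)\log\frac1\delta,\qquad\text{where }\log x=\max\{\ln x,1\}.
\]
Since $\ln(3/\delta)\le 2.1\log(1/\delta)$, Theorem~\ref{thm:main} implies it with $c=110$.

We deduce Theorem~\ref{thm:main} from our second statement. It says that a function chosen stably from the data satisfies Bernstein's inequality as a fixed function would, once its range $M$ is enlarged to order $M+n\gamma$. For $f:\mathcal X\to\mathbb R$, put $Pf=\int f\,dP$ and $P_nf=\frac1n\sum_{i=1}^nf(X_i)$.

\begin{theorem}\label{thm:bernstein}
Let $f_s:\mathcal X\to[-M,M]$, $s\in\mathcal X^n$, satisfy $|f_s(x)-f_{s'}(x)|\le\gamma$ for all $x$ and all neighbors $s,s'$. Let $\theta>0$ satisfy $\theta(4M+50n\gamma)\le1$. For every $u>0$, with probability at least $1-2e^{-u}$,
\[
Pf_S-P_nf_S\le\theta\,Pf_S^2+\frac{u}{\theta n}.
\]
\end{theorem}

This also gives the second theorem of \cite{kz}. Take $f_s=\ell(\cdot,w_n(s))$, so that $Pf_S^2\le MR(w_n)$, and take $1/\theta=(4+1/\eta)M+50n\gamma$. Then $1-\theta M\ge1/(1+\eta)$, so with probability at least $1-\delta$,
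\[
R(w_n)\le(1+\eta)\left[R_n(w_n)+\left(50\gamma+\frac{(4+1/\eta)M}{n}\right)\ln\frac2\delta\right].
\]
This implies \cite[Theorem~1.2]{kz} for $\eta\le1$, and the case $\eta=1$ covers larger $\eta$.

Our contribution is the proof. The removal of $\log n$ is due to \cite{nn1,nn2}, and \cite{nn2} contains a variance bound of the same kind as Theorem~\ref{thm:bernstein}, even for Hilbert-valued functions, which we do not treat. The closest precursor of our argument is \cite[Lemma~3]{nn1}, which bounds $\E\prod_i(1+\varepsilon_ia_i(\varepsilon))$ for Rademacher signs $\varepsilon_i$ and small, stable functions $a_i$. The idea of bounding such a product comes from there, and a geometric series like the one in \eqref{eq:series} appears there too. What we believe to be new is the inductive bound for general nonnegative factors, which makes the passage through the cube unnecessary. The induction splits off a common minorant, as in the Doeblin--Nummelin splitting of Markov kernels \cite{num}. It also uses the fact that a stable function has a smaller range when fewer coordinates are free, which is central to \cite{fv19}.

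\paragraph{Additional notation.}
We write $[n]=\{1,\dots,n\}$ and $\|f\|_P=(Pf^2)^{1/2}$. For $I\subseteq[n]$, the operator $\E_I$ integrates out $(X_i)_{i\in I}$ with the other coordinates held fixed, and $\E_i=\E_{\{i\}}$. Empty products equal one, and $\lesssim$ hides an absolute constant. The maps $(s,x)\mapsto\ell(x,w_n(s))$ and $(s,x)\mapsto f_s(x)$, as well as $\deltaopt$, are assumed measurable.

\section{Stochastic convex optimization with strongly convex losses}

The motivating application in \cite{kz} is a question of Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{ssss}: does empirical risk minimization attain the rate $1/n$ with high probability for strongly convex, Lipschitz losses? It was answered up to a factor $\log n$ in \cite{kz} and without that factor in \cite{nn2}. Because the risk minimizer is unique here, the sharp answer follows from Theorem~\ref{thm:bernstein} alone, and its proof uses no outside concentration result.

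\begin{proposition}\label{prop:erm}
Let $\mathcal W$ be a closed convex subset of a separable Hilbert space, and let $\ell(x,\cdot)$ be $\lambda$-strongly convex and $L$-Lipschitz for every $x$. Let $\widehat w$ minimize $R_n$ over $\mathcal W$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R(\widehat w)-R^*\le\frac{111L^2}{\lambda n}\ln\frac2\delta .
\]
\end{proposition}

\section{Proofs}

The following lemma carries the whole argument. For $\beta=0$ it is the product rule for independent nonnegative variables.

\begin{lemma}\label{lem:product}
Let $X_1,\dots,X_n$ be independent and let $\beta,t_1,\dots,t_n\ge0$. Suppose that the measurable functions $q_1,\dots,q_n:\mathcal X^n\to[0,\infty)$ satisfy, for each $i$:
\begin{itemize}
\item[(a)] $\E_iq_i\le t_i$ for all values of the other coordinates;
\item[(b)] changing one coordinate $j\ne i$ changes $q_i$ by at most $\beta$.
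\end{itemize}
Put $c_0=1$ and $c_k=(2\beta k)^k$ for $k\ge1$. Then
\[
\E\prod_{i=1}^nq_i\le\sum_{J\subseteq[n]}c_{|J|}\prod_{i\notin J}t_i .
\]
\end{lemma}

We import only two textbook facts, the Efron--Stein and McDiarmid inequalities for bounded differences \cite[Corollary~3.2 and Theorem~6.2]{blm}. If $|g(s)-g(s')|\le\gamma$ for all neighbors $s,s'$, then for every $u>0$,
\begin{equation}\label{eq:bd}
\Var g(S)\le\frac{n\gamma^2}{4},\qquad \Pr\Bigl(g(S)>\E g(S)+\gamma\sqrt{nu/2}\Bigr)\le e^{-u}.
\end{equation}
They are used only in Section~\ref{sec:main}, to bound the term $Pf_S^2$.

\subsection{Proof of Lemma~\ref{lem:product}}

We use strong induction on $n$. For $n=0$ both sides equal one. Let $n\ge1$, fix any $z\in\mathcal X^n$, and put $a_i(y)=q_i(z_1,\dots,z_{i-1},y,z_{i+1},\dots,z_n)$. By (b), $|q_i(x)-a_i(x_i)|\le n\beta$ for all $x\in\mathcal X^n$. Split each factor as
\[
q_i(x)=m_i(x_i)+h_i(x),\qquad\text{where }m_i=\max\{a_i-n\beta,\,0\}.
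\]
Since $q_i\ge0$, we have $0\le h_i\le2n\beta$. Let $\mu_i=\E m_i(X_i)$, so that $0\le\E_ih_i\le t_i-\mu_i$. As $m_i$ depends on $x_i$ only, $h_i$ still satisfies (b).

For every $I\subseteq[n]$ and all values of the coordinates outside $I$, we claim that
\begin{equation}\label{eq:step}
\E_I\prod_{i\in I}h_i\le\sum_{J\subseteq I}c_{|J|}\prod_{i\in I\setminus J}(t_i-\mu_i).
\end{equation}
For $I\ne[n]$, this is the induction hypothesis for $(h_i)_{i\in I}$, viewed as functions of $(x_i)_{i\in I}$. For $I=[n]$, the left side is at most $(2n\beta)^n=c_n$. That is the term $J=[n]$ on the right, and the other terms are nonnegative.

Now expand the product. By \eqref{eq:step}, and because the variables $m_i(X_i)$ are nonnegative and independent,
\begin{align*}
\E\prod_{i=1}^nq_i
&=\sum_{I\subseteq[n]}\E\Bigl[\prod_{i\notin I}m_i(X_i)\cdot\E_I\prod_{i\in I}h_i\Bigr]\\
&\le\sum_{J\subseteq[n]}c_{|J|}\sum_{I:\,J\subseteq I\subseteq[n]}\ \prod_{i\notin I}\mu_i\prod_{i\in I\setminus J}(t_i-\mu_i).
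\end{align*}
The inner sum is the expansion of $\prod_{i\notin J}\bigl(\mu_i+(t_i-\mu_i)\bigr)=\prod_{i\notin J}t_i$. \qed

\subsection{Proof of Theorem~\ref{thm:bernstein}}

Consider the tilted densities
\[
\varphi_s(x)=\frac{e^{-\theta f_s(x)}}{Pe^{-\theta f_s}},\qquad\text{which satisfy}\quad P\varphi_s=1,\quad 0<\varphi_s\le e^{2\theta M}\le2 .
\]
Passing from $s$ to a neighbor changes $\ln\varphi_s(x)$ by at most $2\theta\gamma$. Since $\varphi\le2$, it changes $\varphi_s(x)$ by at most $\beta=4\theta\gamma$. Note that $n\beta\le0.08$.

For $s=(x_1,\dots,x_n)$, put $q_i(s)=\varphi_s(x_i)$. These functions satisfy (b). If $s'$ is $s$ with $x_i$ replaced by $y$, then $q_i(s')\le\varphi_s(y)+\beta$, and integrating in $y$ gives (a) with $t_i=1+\beta$. Lemma~\ref{lem:product} and the inequality $\binom nk\le(en/k)^k$ yield
\begin{equation}\label{eq:series}
\E\prod_{i=1}^n\varphi_S(X_i)\le(1+\beta)^n\sum_{k=0}^n\binom nkc_k\le e^{n\beta}\sum_{k\ge0}(2en\beta)^k\le\frac{1.1}{1-0.45}=2 .
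\end{equation}
By Markov's inequality, with probability at least $1-2e^{-u}$ the product is at most $e^u$, that is,
\[
-\theta P_nf_S\le\ln Pe^{-\theta f_S}+\frac un .
\]
Finally, $\ln y\le y-1$ for $y>0$ and $e^{-v}\le1-v+v^2$ for $|v|\le1$. Hence $\ln Pe^{-\theta f_S}\le-\theta Pf_S+\theta^2Pf_S^2$. Substituting this and dividing by $\theta$ gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}

Write $\ell_s=\ell(\cdot,w_n(s))$ and $r(s)=R(w_n(s))-R^*$. Let $S'=(X_1',\dots,X_n')$ be an independent copy of $S$. We begin with the classical bound in expectation \cite{be}. Exchanging $X_i$ with $X_i'$ and using stability gives $\E\ell_S(X_i')\le\E\ell_S(X_i)+\gamma$, so $\E R(w_n)\le\E R_n(w_n)+\gamma$. Since $R_n(w_n)\le\deltaopt+R_n(w)$ for every fixed $w$, we get
\begin{equation}\label{eq:mean}
\E r(S)\le\E\deltaopt+\gamma .
\end{equation}

Next we choose the minimizer to compare with. As in \cite{kz}, it is the one attached to an independent run of the algorithm, but we freeze that run at a good sample. The variance bound in \eqref{eq:bd} gives $\E\|\ell_S-\ell_{S'}\|_P^2=2\int\Var\ell_S(x)\,P(dx)\le n\gamma^2/2$. Therefore some value $s_0$ of $S'$ satisfies
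\[
\E\|\ell_S-\ell_{s_0}\|_P^2+B\,r(s_0)\le n\gamma^2/2+B\,\E r(S).
\]
Let $w^*$ be a minimizer that Assumption~\ref{ass:bern} provides for $w_n(s_0)$, and put $f_s=\ell_s-\ell(\cdot,w^*)$. Since $w^*$ is not random, this family satisfies the hypotheses of Theorem~\ref{thm:bernstein}. Moreover, $Pf_S=r(S)$, $P_nf_S\le\deltaopt$, and
\[
\E\|f_S\|_P^2\le2\,\E\|\ell_S-\ell_{s_0}\|_P^2+2B\,r(s_0)\le n\gamma^2+2B\,\E r(S).
\]
By the triangle inequality, $\|f_s\|_P$ changes by at most $\gamma$ between neighbors. Put $u=\ln(3/\delta)\ge1$. The tail bound in \eqref{eq:bd}, followed by \eqref{eq:mean}, shows that with probability at least $1-\delta/3$,
\begin{equation}\label{eq:second}
Pf_S^2\le2\,\E\|f_S\|_P^2+n\gamma^2u\le4B(\E\deltaopt+\gamma)+3n\gamma^2u .
\end{equation}

Apply Theorem~\ref{thm:bernstein} with $1/\theta=4M+50n\gamma+4(1+1/\eta)B$, so that $4B\theta\le\min\{\eta,1\}$ and $3n\gamma\theta\le1$. With probability at least $1-\delta$, both its conclusion and \eqref{eq:second} hold. In that case
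\begin{align*}
r(S)&\le\deltaopt+4B\theta(\E\deltaopt+\gamma)+3n\gamma^2\theta u+\frac{u}{\theta n}\\
&\le\deltaopt+\eta\,\E\deltaopt+\gamma+\gamma u+\left(50\gamma+\frac{4M+4(1+1/\eta)B}{n}\right)u .
\end{align*}
Since $u\ge1$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:erm}}

We check the hypotheses of Theorem~\ref{thm:bernstein} in the standard way \cite{be,ssss,kz}. Put $K=2L^2/\lambda$, let $w^*$ minimize $R$, and set $f_s=\ell(\cdot,\widehat w(s))-\ell(\cdot,w^*)$. For every $w\in\mathcal W$,
\[
(\lambda/2)\|w-w^*\|^2\le R(w)-R^*\le L\|w-w^*\| .
\]
Together with the Lipschitz property, this gives $|f_s|\le K$ and $Pf_s^2\le K\,Pf_s$. If $w$ and $w'$ minimize the empirical risks $R_n$ and $R_n'$ of two neighboring samples, then
\[
\lambda\|w-w'\|^2\le\bigl(R_n(w')-R_n(w)\bigr)+\bigl(R_n'(w)-R_n'(w')\bigr)\le\frac{2L}{n}\|w-w'\| .
\]
Thus $f_s$ changes by at most $K/n$ between neighbors. Apply Theorem~\ref{thm:bernstein} with $M=K$, $\gamma=K/n$, $\theta=1/(54K)$ and $u=\ln(2/\delta)$. Since $P_nf_S\le0$, with probability at least $1-\delta$ we have $Pf_S\le Pf_S/54+54Ku/n$. Solving for $Pf_S=R(\widehat w)-R^*$ completes the proof. \qed

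\end{document}
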